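# The Exact Regret–Shortfall Tradeoff for Combinatorial Semi-bandits with Sleeping Arms and Nearly Saturated Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the regret of combinatorial sleeping bandits with fairness constraints (CSMAB-F) can be. Suppose the quotas leave a fraction $s$ of the capacity unused, and each arm must receive, in expectation, a fraction $1-\epsilon$ of its quota by round $T$. Let $\delta=s+\epsilon-s\epsilon$. For every system satisfying a pooling condition, the minimax time-averaged regret is
$$\Theta\!\left(\frac{s^2}{\delta\sqrt{T\ln(e/\delta)}}\right).$$
As $\delta\to0$, we identify the leading constant along the whole tradeoff as the value of an extremal problem for entire functions. For two arms and $\epsilon=0$, it is given by Bernstein's constant $0.2801\ldots$ For $\epsilon=0$, $N$ arms independently available with probability $p$, and $m<pN$ pulls per round, it is $\widetilde\Theta(\sqrt{mN}+mN^{1/4}/\sqrt p)$. Thus the usual $\sqrt{mN}$ dependence fails in this limit once $m\gg p\sqrt N$.

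## 1 Introduction

This paper concerns the CSMAB-F problem of Li et al. [2019]. In each round a random subset of $N$ arms is available. An agent pulls at most $m$ of them and observes their rewards. Arm $i$ is owed an expected fraction $k_i$ of the rounds, as when a worker is promised a share of the tasks.

Huang et al. [2020] proposed TSCSF-B, which combines Thompson sampling with virtual queues weighted by $1/\eta$. They gave the time-averaged regret bound $\frac{N}{2\eta}+O(\sqrt{mN\ln T/T})$ and compared it with the lower bound for semi-bandits without quotas. Neither bound depends on the quotas. They closed by asking for tighter bounds, and for a tuning that meets the quotas with high reward at any given horizon. We answer the algorithm-independent form of these questions. Our contributions are as follows.

- We determine the minimax regret for every tolerance $\epsilon$, with matching upper and lower bounds. Under long-term fairness alone it is $\Theta(s^2/\sqrt T)$.
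- We find the exact leading constant as the slack and the tolerance vanish, for every $m$ and every availability distribution satisfying the pooling condition.
- We evaluate this constant at $\epsilon=0$, exactly for two arms and up to logarithms for exchangeable availability. It is governed by the number of pulls that just $\sqrt N$ arms can absorb.
- We show that TSCSF-B, with any $\eta=o(T)$, misses the optimum by a factor that is unbounded as $s\to0$.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 gives the algorithm and Section 5 the main results. Section 6 evaluates the constant, and Section 7 concludes. Complete proofs are in the Appendix.

## 2 Related Works

Without quotas, the cumulative minimax regret of semi-bandits is $\widetilde\Theta(\sqrt{mNT})$ [Kveton et al., 2015]. Huang et al. [2026] attain this rate with a Thompson sampling variant when arms sleep. With quotas, queue-based algorithms achieve $\widetilde O(\sqrt T)$ regret and zero violation after a burn-in period [Liu et al., 2021; Steiger et al., 2022; Wu et al., 2025]. These guarantees do not improve as the slack shrinks.

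For one pull per round and no sleeping, Patil et al. [2020] enforce quotas on every sample path with regret $O(\sqrt{T\ln T})$. The closest slack-dependent result is that of Eldowa et al. [2024], whose learner samples from one of a given set of distributions in each round. Applied to the distributions that respect the quotas, their upper bound is of order $s\sqrt T$ for fixed $N$. Their lower bounds do not apply to CSMAB-F, which constrains only expected totals.

Our tools come from elsewhere. Estimating a nonsmooth quantity through an unbiased estimate of a smooth approximant, with lower bounds from moment matching, follows Lepski et al. [1999]. Cai and Low [2011] found Bernstein's constant in the risk of estimating an $\ell_1$ norm. Our estimator is a binomial analogue of the unbiased Gaussian estimators of Kolmogorov [1950]. The $\sqrt N$ in Section 6 comes from the approximate degree of OR [Nisan and Szegedy, 1994].

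## 3 Problem Formulation

There are $N\ge2$ arms. The availability sets $Z(t)$ are i.i.d. with law $P_Z$. Rewards are Bernoulli with unknown means $u\in[0,1]^N$, independent of each other and of availability. All weights equal one, as in the experiments of Huang et al. [2020]. We may assume that exactly $\min\{m,|Z(t)|\}$ arms are pulled, since extra pulls hurt neither reward nor fairness.

The *capacity* is $\mu:=\mathbb E\min\{m,|Z|\}$. A stationary randomized rule for choosing $A\subseteq Z$ has the rate vector $(\Pr[i\in A])_i$. These vectors form a polytope $\mathcal B$ in the hyperplane $\sum_i a_i=\mu$. "Interior" is always relative to this hyperplane.

Let $h_i(T)$ count the pulls of arm $i$, and put $a_i(u):=\mathbb E_u h_i(T)/T$. The time-averaged regret is
$$\mathcal R(T):=\max\{\langle a,u\rangle:a\in\mathcal B,\ a\ge k\}-\langle a(u),u\rangle .$$

Write $k=(1-s)\mu\rho$, where $\rho$ is a probability vector and $s>0$ is the *slack*. We assume throughout the **pooling condition** that $x:=\mu\rho$ is an interior point of $\mathcal B$. In other words, when the quotas are scaled up, total capacity is the only constraint that becomes tight. This is a form of complete resource pooling [Stolyar, 2004].

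An algorithm is **$\epsilon$-fair** if $a_i(u)\ge(1-\epsilon)k_i$ for all $i$ and $u$. The case $\epsilon=0$ is exact fairness at the horizon. The case $\epsilon=1$ is the original long-term requirement, since any algorithm can be continued fairly after round $T$.

Let $\mathcal R^*(s,\epsilon,T)$ be the infimum of $\sup_u\mathcal R(T)$ over $\epsilon$-fair algorithms. Here the agent knows $P_Z$, which strengthens our lower bounds. Proposition 1 shows that approximate knowledge suffices. Unless stated otherwise, the positive constants $c,C$ and those in $\Theta(\cdot)$ depend only on $(N,m,P_Z,\rho)$.

Set
$$\delta:=s+\epsilon-s\epsilon,\qquad r:=s/\delta,\qquad L:=\ln(e/\delta),\qquad q(u):=\frac{a(u)-(1-\delta)x}{\mu\delta}.$$
The coordinates of $q(u)$ sum to one, and $\epsilon$-fairness says that they are nonnegative.

By pooling, there is $s_0>0$ such that all vectors $k+\mu s e_i$ are interior points of $\mathcal B$ when $s\le s_0$. For such $s$ the benchmark gives all the slack to the best arm, so
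$$\mathcal R(T)=\mu\delta\,F_r(q(u),u),\qquad F_r(q,v):=r\max_i v_i+(1-r)\langle\rho,v\rangle-\langle q,v\rangle. \tag{1}$$
The function $F_r$ is positively homogeneous in $v$. It is unchanged when a constant is added to every $v_i$.

## 4 Reciprocal-Beta Correction for CSMAB-F (RBCSF)

By (1), we want $q(u)$ to follow the best arm closely. Fairness restricts the expected rates to a range of order $\delta$, while the realized rates may vary by order one. We can therefore afford a nearly unbiased estimate of $q(u)$ whose size is almost $1/\delta$.

The maps that can be estimated in this way are described by the norm
$$\|y\|^2:=\max_{a\in\mathcal B}\sum_i a_iy_i^2 .$$
A **selector** is an entire map $\psi:\mathbb C^N\to\mathbb C^N$ that sends real vectors to probability vectors and satisfies $|\psi_j(v+\mathrm iy)|\le C_\psi e^{\|y\|}$ for all real $v,y$. Define
$$G_r(\psi):=\sup_{v\in\mathbb R^N}F_r(\psi(v),v),\qquad \Gamma(r):=\inf_\psi G_r(\psi).$$
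The number $\Gamma:=\Gamma(1)$ does not depend on the quotas.

We estimate a selector using the parameters of Thompson sampling. After $n$ pulls with $S$ successes, let $\alpha=S+1$ and $\beta=n-S+1$. In place of the Beta posterior we use the complex measure
$$d\nu_{\alpha,\beta}(z):=\frac{dz}{2\pi\mathrm i\binom nS z^{\alpha}(1-z)^{\beta}} .$$
If $\alpha\le\beta$, its contour is the circle $|z|=\alpha/(n+2)$, taken counterclockwise. Otherwise it is $|1-z|=\beta/(n+2)$, taken clockwise.

Fix a selector $\psi$ and $\gamma\in(0,1/8)$. Lemma 2 in the Appendix splits $\psi$ into frequency bands $g^1,\dots,g^J$. It also supplies rate vectors $a^0,\dots,a^J$ and probabilities $\lambda_0,\dots,\lambda_J$ with $\sum_l\lambda_la^l=x$. Put $\omega:=\sqrt{8(1-7\gamma)TL}$. The exponentially small number $\tau$ below is fixed in the proof of Theorem 1.

**Algorithm 1 (RBCSF).**

1. Draw $l$ with probability $\lambda_l$. Use the rate vector $a^l$ for $T_1=\lfloor(1-\gamma)T\rfloor$ rounds.
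2. Let $n_i=\lceil(1-2\gamma)a^l_iT\rceil$. If $l=0$ or some arm $i$ has fewer than $n_i$ pulls, set $V=0$. Otherwise form $\alpha_i,\beta_i$ from the first $n_i$ rewards of each arm and set
$$V=\frac1{\lambda_l}\operatorname{Re}\int g^l(\omega z)\prod_i d\nu_{\alpha_i,\beta_i}(z_i).$$
3. In the remaining rounds use the rate vector
$$x+\frac{T}{T-T_1}\,\mu\delta(1-\tau)\Big(V-\rho\sum_iV_i\Big).$$

## 5 Results and Proofs

### 5.1 Fairness Satisfaction

**Theorem 1.** *There are $\delta_0,c,C>0$, depending also on $\psi$ and $\gamma$, with the following property. If $\delta\le\delta_0$ and $T\ge CL$, then RBCSF is well defined and $\epsilon$-fair, and for every $u$,*
$$\mathcal R(T)\le\mu\delta\left(\frac{G_r(\psi)}{\omega}+Ce^{-cT}\right).$$

*Proof Sketch.* The estimate has size $O(\delta^{\gamma-1})$, so the vector in Step 3 stays in $\mathcal B$. Its mean is exponentially close to $\psi(\omega u)$, and $\tau$ absorbs the error.

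**Proposition 1.** *Fix $\psi,\gamma,k,\epsilon$ with $\delta$ small enough. There is a neighborhood $\mathcal U$ of $P_Z$, independent of $T$, with the following property. For all large $T$, a single algorithm is $\epsilon$-fair under every $P'\in\mathcal U$ and has regret at most $\mu'\delta'G_{r'}(\psi)/\omega+O(1/T)$. Primed quantities are computed from $P'$ and $k$.*

### 5.2 Regret Bounds

**Theorem 2.** *(a) For all $s\in(0,\frac12]$, $\epsilon\in[0,1]$ and $T\ge C\ln(e/s)$,*
$$\frac{c\,s^2}{\delta\sqrt{TL}}\le\mathcal R^*(s,\epsilon,T)\le\frac{C\,s^2}{\delta\sqrt{TL}} .$$
*(b) Fix $r\in(0,1]$. If $\delta\to0$ and $T/L\to\infty$, then*
$$\mathcal R^*(s,\epsilon,T)=\big(\Gamma(r)+o(1)\big)\frac{\mu\delta}{\sqrt{8TL}} .$$
*In particular, $cr^2\le\Gamma(r)\le Cr^2$.*

*Proof Sketch.* For any algorithm, $q(u)$ is a polynomial in $u$. Fairness bounds it at real means, and a sum over histories bounds it at complex means. The three-lines theorem then shows that every fair algorithm, rescaled by $\sqrt{8TL}$, is asymptotically a selector. Theorem 1 gives the converse.

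**Remark 1.** Under long-term fairness alone, the minimax regret is $\Theta(s^2/\sqrt T)$. For a fixed system, the $O(\sqrt{\ln T/T})$ guarantee of Huang et al. [2020] can thus be improved by a factor of order $\sqrt{\ln T}/s^2$, and no more. A tolerance $\epsilon=O(s)$ gains only a constant factor over exact fairness. Beyond that point, the regret is inversely proportional to $\epsilon\sqrt{\ln(e/\epsilon)}$.

## 6 Evaluations and Applications

The evaluations in this section are analytical.

### 6.1 Two Arms

Let $\beta_*=0.2801\ldots$ be Bernstein's constant (Fact 3).

**Theorem 3.** *If $N=2$ and $m=1$, then $\Gamma=\beta_*/\kappa$, where $\kappa=\min\{\|y\|:y_1-y_2=1\}$. If the two arms are equally likely to be available, then*
$$\mathcal R^*(s,0,T)=(\beta_*+o(1))\,s\sqrt{\frac{\mu}{2T\ln(1/s)}}$$
*as $s\to0$ and $T/\ln(1/s)\to\infty$.*

### 6.2 Many Arms

Suppose $P_Z$ is *exchangeable*, that is, invariant under permutations of the arms. Let $f(j):=\mathbb E\min\{m,|Z\cap\{1,\dots,j\}|\}$ be the number of pulls per round that $j$ arms can absorb.

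**Theorem 4.** *With absolute constants $c,C$,*
$$\frac{c}{\ln N}\sqrt{\frac{N}{f(\lceil\sqrt N\rceil)}}\ \le\ \Gamma\ \le\ C\ln^2N\sqrt{\frac{N}{f(\lceil\sqrt N\rceil)}} .$$

*Proof Sketch.* A Chebyshev polynomial gives a selector whose terms each involve about $\sqrt N$ arms. Conversely, a good selector approximates OR, so one of its frequencies must be large in about $\sqrt N$ coordinates.

**Remark 2.** If arms are independently available with probability $p$ and $m<pN$, then $f(j)$ is within absolute constants of $\min\{m,pj\}$. Up to logarithms in $N$,
$$\mu\Gamma=\widetilde\Theta\big(\sqrt{mN}+mN^{1/4}/\sqrt p\big).$$
For one pull per round and no sleeping, the first term always dominates. The second takes over when pulls are many or availability is low. The limit $s\to0$ is taken with $N$ fixed, and we do not claim uniformity in $N$.

### 6.3 Comparison with TSCSF-B

**Proposition 2.** *Fix $s\le s_0$. If $\eta=o(T)$, then TSCSF-B satisfies*
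$$\liminf_{T\to\infty}\sqrt T\,\sup_u\mathcal R(T)\ge\mu s/32 .$$

**Remark 3.** This includes the tuning $\eta=\sqrt{NT/(m\ln T)}$ used by Huang et al. [2020]. Under their criterion, TSCSF-B is a factor $\Omega(1/s)$ from optimal. Their first experiment, with independent availabilities, satisfies the pooling condition with $\mu=1.896$ and $s\approx0.21$.

## 7 Conclusion

We found the tradeoff between regret and expected shortfall in CSMAB-F under the pooling condition, together with its leading constant near saturation. RBCSF shows that the lower bound is attained. It is fair only in expectation, and we make no claim about its computational cost. It remains open to remove the logarithms in Theorem 4 and to treat unequal weights.

## A Appendix

### A.1 Notations and Facts

Let $K:=\{\xi\in\mathbb R^N:\langle\xi,y\rangle\le\|y\|\text{ for all }y\}$, a compact symmetric set. We write $\mathsf T_d$ for the Chebyshev polynomial of degree $d$.

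**Fact 1 (Paley–Wiener–Schwartz).** The distributional Fourier transform of a selector is supported in $K$. The inverse transform of a smooth function supported in $\prod_i[-b_i,b_i]$ is entire. At $v+\mathrm iy$ it is bounded by a constant times $(1+|v|)^{-N-1}e^{\sum_i b_i|y_i|}$.

**Fact 2 (Bernstein's inequalities).** If a polynomial $P$ of degree at most $n$ is bounded by one on $[-1,1]$, then $|P'(t)|\le n/\sqrt{1-t^2}$ there, and $|P(\sin z)|\le e^{n|\operatorname{Im}z|}$. If $g\in L^1(\mathbb R)$ has Fourier transform supported in $[-b,b]$, then $\|g'\|_1\le b\|g\|_1$.

**Fact 3 (Bernstein's constant; Bernstein [1914], see also Lubinsky [2007]).** Let $E_n$ be the least uniform error in approximating $|t|$ on $[-1,1]$ by polynomials of degree $n$. Then $nE_n\to\beta_*$. The least uniform error on $\mathbb R$ by entire functions of exponential type at most $\kappa$ is $\beta_*/\kappa$.

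**Fact 4 (symmetrization and Markov's inequality; Nisan and Szegedy [1994]).** If a polynomial $P$ maps $\{0,1\}^n$ into $[0,1]$ and $P(e_j)\ge P(0)+\frac13$ for all $j$, then $\deg P\ge\sqrt n/2$.

**Fact 5 (Hajek [1982]).** Suppose a nonnegative process starts at zero, has bounded increments, and has conditional drift at most $-c$ above a fixed level. Then it has an exponential moment bounded uniformly in time, with constants depending only on these bounds.

### A.2 Proofs of the Theorems and Propositions

We use four lemmas, proved in Section A.3.

**Lemma 1.** *Let $0<\gamma\le\frac12$ and $0\le b\le\gamma n/16$.*

*(i) For every $S$,*
$$\int e^{b|\operatorname{Im}z|}\,d|\nu_{\alpha,\beta}|\le\frac8{\sqrt\gamma}\exp\frac{b^2}{8(1-\gamma)^2n}.$$

*(ii) If $g$ is entire, $|g(z)|\le e^{b|\operatorname{Im}z|}$ and $S\sim\mathrm{Bin}(n,u)$, then $|\mathbb E\int g\,d\nu_{\alpha,\beta}-g(u)|\le e^{-n/2}$.*

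**Lemma 2.** *Every selector is a finite sum $\sum_{l=1}^Jg^l$ of entire maps that are real on $\mathbb R^N$ and satisfy*
$$|g^l_j(v+\mathrm iy)|\le Ce^{\sum_ib^l_i|y_i|},\qquad \sum_i\frac{(b_i^l)^2}{a_i^l}\le(1-\gamma)^{-2},$$
*for some positive vectors $b^l$ and interior points $a^l$ of $\mathcal B$. Here $C$ may depend on $\psi$ and $\gamma$. There are also an interior point $a^0$ and positive probabilities $\lambda_l$ with $\sum_{l=0}^J\lambda_la^l=x$.*

**Lemma 3.** *Let $T\ge L$. There is $\bar\omega\in[\sqrt{8TL},\,C\sqrt{TL}]$ with the following property. Put $u_i(v)=\frac12(1+\sin(2v_i/\bar\omega))$. For every $\epsilon$-fair algorithm, the entire map $\Psi(v):=q(u(v))$ satisfies*
$$|\Psi_j(v+\mathrm iy)|\le e^{\|y\|}\qquad\text{for real }v,y\text{ with }\|y\|\le2L .$$
*Moreover, $\bar\omega/\sqrt{8TL}\to1$ as $L\to\infty$ and $T/L\to\infty$.*

**Lemma 4.** *There is a symmetric bounded density whose independent samples $\zeta_1,\dots,\zeta_N$ have two properties. First, $M:=\mathbb E\max_i|\zeta_i|$ is at most an absolute constant times $\ln N$. Second, for $b>0$ and bounded measurable $H$ depending only on coordinates in a set $S$, the function $v\mapsto\mathbb EH(v+\zeta/b)$ is entire and bounded at $v+\mathrm iy$ by a constant times $e^{b\sum_{i\in S}|y_i|}$.*

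#### Proof of Theorem 1

Take $\delta_0\le s_0$. For $T\ge CL$ we have $\omega b_i^l\le\gamma n_i/16$, so Lemma 1 applies in every coordinate.

**Size of the correction.** Since $(1-\gamma)^4(1-2\gamma)\ge1-6\gamma$,
$$\sum_i\frac{(\omega b_i^l)^2}{8(1-\gamma)^2n_i}\le\frac{1-7\gamma}{1-6\gamma}L\le(1-\gamma)L .$$
Lemma 1(i) gives $|V|\le Ce^{(1-\gamma)L}$, so $\delta|V|\le C\delta^\gamma$. The correction in Step 3 has coordinate sum zero, and $x$ is interior. Hence the rate vector lies in $\mathcal B$ when $\delta_0$ is small.

**Mean of the correction.** Generate each arm's reward sequence in advance. Given $l$, the event that Step 1 collects enough samples is independent of these sequences. By Hoeffding's inequality it fails with probability at most $Ce^{-cT}$.

Replace integration by evaluation at $u_i$, one coordinate at a time. Apply Lemma 1(ii) in that coordinate and Lemma 1(i) in those still integrated. Each replacement changes the expectation by at most $Ce^Le^{-n_i/2}$. Summing over $l$ gives, for $T\ge CL$,
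$$\mathbb E\Big[V-\rho\sum_iV_i\Big]=\psi(\omega u)-\rho+\mathrm{err},\qquad \sum_i\mathrm{err}_i=0,\qquad |\mathrm{err}_i|\le C_1e^{-cT}.$$

**Fairness and regret.** Step 1 has mean rate $x$. Therefore
$$q(u)=\tau\rho+(1-\tau)(\psi(\omega u)+\mathrm{err}).$$
Choose $\tau=C_1e^{-cT}/\min_i\rho_i$, which is below one for $T\ge CL$. Then $q(u)\ge0$, and (1) gives the regret bound. ∎

#### Proof of Proposition 1

Replace "use the rate vector $a$" by the following rule. Within the current phase, let $D_i$ be $a_i/\mu$ times the total number of pulls, minus the pulls of arm $i$. Pull the available arms with the largest $D_i$.

In Step 3, replace $\delta$ by $\hat\delta=1-(1-\epsilon)\sum_ik_i/\hat\mu$, truncated to $[0,2\delta]$. Here $\hat\mu$ is the average number of pulls per round in Step 1.

For small $\delta$, all vectors $a$ that occur lie in a compact subset of the interior of $\mathcal B$. The support function of $\mathcal B$ is continuous in $P_Z$. So for small $\mathcal U$, the vectors $\mu'a/\mu$ are interior points of $\mathcal B'$ with a uniform margin. As $\sum_iD_i=0$, the conditional drift of $|D|_2^2$ is at most
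$$C+2\langle D,\mu'a/\mu\rangle-2\max_{a'\in\mathcal B'}\langle D,a'\rangle\le C-c|D|_2 .$$
By Jensen's inequality, Fact 5 applies to $|D|_2$. A phase of length $T'$ therefore gives arm $i$ an expected $\mu'a_iT'/\mu+O(1)$ pulls. For small $\mathcal U$, Step 1 still collects enough samples except with probability $O(e^{-cT})$.

The estimate $\hat\delta$ depends only on availability, so it is independent of $l$ and of the reward sequences. Hoeffding's inequality and a second-order expansion give $\mathbb E\hat\delta=\delta'+O(1/T)$. Hence
$$a(u)=\mu'\rho+\mu'\delta'(1-\tau)(\psi(\omega u)-\rho)+O(1/T),$$
uniformly over $u$ and $\mathcal U$. Take $\tau$ to be a large multiple of $1/T$, and conclude as in Theorem 1. ∎

#### Proof of Theorem 2

**Lower bound in (a).** First let $s\le s_0$. Take $\Psi$ from Lemma 3, and choose $i$ with $\Psi_i(0)\le\rho_i$. Since $\|e_i\|\le1$, Cauchy's estimate on unit discs gives $|\frac d{dt}\Psi_i(te_i)|\le e$.

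Put $t=r(1-\rho_i)/(2e)$. Then $\Psi_i(te_i)\le\rho_i+r(1-\rho_i)/2$. At $u=u(te_i)$, every other arm has mean $\frac12$, and $u_i-\frac12\ge t/(2\bar\omega)$. By (1),
$$\mathcal R(T)=\mu\delta\,(u_i-\tfrac12)\big(r+(1-r)\rho_i-\Psi_i(te_i)\big)\ge\frac{\mu\delta r^2(1-\rho_i)^2}{8e\,\bar\omega}.$$
This is the claim, as $\delta r^2=s^2/\delta$. For $s>s_0$, the benchmark is nondecreasing in $s$, so $\mathcal R^*(s,\epsilon,T)\ge\mathcal R^*(s_0,1,T)\ge c/\sqrt T$.

**Upper bound in (a).** Choose $b>0$ with $b|y|_1\le\|y\|$ for all $y$. Lemma 4 gives two selectors.

The first is the law of $\arg\max_i(v_i+\zeta_i/b)$. It has $G_r\le G_1\le2M/b$.

The second draws $I,I'$ independently from $\rho$ and returns the one with the larger score $v_i+\zeta_i/b$. With $D=\max_i v_i-\min_i v_i$, it satisfies
$$\langle\psi(v)-\rho,v\rangle=\frac12\sum_{i,j}\rho_i\rho_j|v_i-v_j|\Pr\big(|\zeta_1-\zeta_2|<b|v_i-v_j|\big)\ge c_1\min\{D,D^2\}.$$
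The inequality holds because $\zeta_1-\zeta_2$ has a continuous density that is positive at zero. For $r\le c_1$ it follows that
$$G_r\le\sup_{D\ge0}\big(rD-c_1\min\{D,D^2\}\big)\le r^2/(4c_1).$$

So for every $r$, one of these two fixed selectors has $G_r\le Cr^2$. Let $\delta_0$ be valid for both, with $\gamma=1/10$. Theorem 1 proves the claim when $\delta\le\delta_0$, since $T\ge C\ln(e/s)$ makes the exponential term negligible. When $s\le\delta_0<\delta$, decrease $\epsilon$ until $\delta=\delta_0$.

Finally let $\delta_0<s\le\frac12$. In each round, use the rate vector $a\ge k$ in $\mathcal B$ that is best for the empirical means $\hat u$. This algorithm is $0$-fair. By round $t$, arm $i$ has at least $x_it/4$ pulls except with probability $e^{-ct}$. Doob's inequality for the reverse martingale of sample means then gives $\mathbb E|\hat u-u|_1\le C/\sqrt{t+1}$. This bounds the regret in round $t$, so $\mathcal R(T)\le C/\sqrt T$.

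**Part (b).** For the upper bound, apply Theorem 1, then let $\gamma\to0$ and $G_r(\psi)\to\Gamma(r)$.

For the lower bound, take any sequence of $\epsilon$-fair algorithms. Pass to a subsequence attaining the lower limit of $\bar\omega\sup_u\mathcal R(T)/(\mu\delta)$. By Lemma 3 and Montel's theorem, a further subsequence of the maps $\Psi$ converges locally uniformly to a selector $\psi$. For each real $v$, (1) gives
$$\frac{\bar\omega}{\mu\delta}\sup_u\mathcal R(T)\ge F_r\big(\Psi(v),\bar\omega(u(v)-\tfrac12\mathbf 1)\big)\longrightarrow F_r(\psi(v),v).$$
The lower limit is therefore at least $G_r(\psi)\ge\Gamma(r)$. ∎

#### Proof of Theorem 3

For $t=v_1-v_2$ we have $F_1(q,v)=\frac12(|t|-t(q_1-q_2))$.

**Lower bound.** Let $y^*$ attain $\kappa$. Given a selector, put $\phi(t)=\psi_1(ty^*)-\psi_2(ty^*)$. Then $0\le|t|-t\phi(t)\le2G_1(\psi)$. So $t\phi(t)+G_1(\psi)$ has type at most $\kappa$ and approximates $|t|$ within $G_1(\psi)$. Fact 3 gives $\Gamma\ge\beta_*/\kappa$.

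**Upper bound.** Let $n$ be even, and let $P_n$ be the even best approximant of $|t|$. The error $t-P_n(t)$ has $n/2+2$ alternation points in $[0,1]$. By Descartes' rule its derivative has at most $n/2$ positive zeros, so $0$ is an alternation point. The derivative there is $1$, which forces $P_n(0)=E_n$.

Thus $\phi_n(t):=(P_n(t)-E_n)/t$ is an odd polynomial with $0\le|t|-t\phi_n(t)\le2E_n$ on $[-1,1]$. This gives $|\phi_n|\le1$ for $E_n\le|t|\le1$. For $|t|<E_n$ and large $n$, Facts 2 and 3 give
$$|\phi_n(t)|\le \frac{nE_n}{\sqrt{1-E_n^2}}\max_{[-1,1]}|\phi_n|<\max_{[-1,1]}|\phi_n| .$$
Hence $|\phi_n|\le1$ on all of $[-1,1]$.

By Fact 2 and Montel's theorem, a subsequence of $\phi_n(\sin(z/n))$ converges to an entire function $\phi$. It satisfies $|\phi(z)|\le e^{|\operatorname{Im}z|}$, and $|t|-t\phi(t)\le2\beta_*$ on $\mathbb R$. Since $\kappa|y_1-y_2|\le\|y\|$, the pair $\frac12\big(1\pm\phi(\kappa(v_1-v_2))\big)$ is a selector with $G_1\le\beta_*/\kappa$.

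For equal availabilities, $(\mu/2,\mu/2)\in\mathcal B$. So $\kappa=\sqrt\mu/2$, attained at $y=(\frac12,-\frac12)$. Theorem 2(b) finishes the proof. ∎

#### Proof of Theorem 4

**Upper bound.** Let $d=\lceil\sqrt N\log_2(2N)\rceil$, $D=\min\{N,2d+1\}$ and $\Lambda=D/\sqrt{f(D)}$. Giving priority to a set of $D$ arms, with uniform tie-breaking, serves each of them at rate $f(D)/D$. By Cauchy–Schwarz,
$$\sum_{i\in S}|y_i|\le\Lambda\|y\|\qquad\text{whenever }|S|\le D. \tag{2}$$

Define probabilities $g(j)\propto\mathsf T_d(1+2(1-j)/N)^2$ on $j=0,\dots,N-1$. For $j\ge1$ the unnormalized value is at most one. Also $\mathsf T_d(1+2/N)\ge\frac12(1+N^{-1/2})^d\ge N$. Therefore $g(0)\ge1-1/N$.

Using independent noise vectors $\zeta,\zeta',\zeta''$ from Lemma 4, select an arm as follows.

1. Draw $j$ from $g$. Let $I$ be the arm with the $(j+1)$-th largest score $W_i=v_i+\zeta_i$.
2. Let $I'$ maximize $v_i+N\zeta_i'$.
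3. Return whichever of $I,I'$ has the larger value of $v_i+\zeta_i''$.

We have $\Pr(I=i)=\mathbb E\,g\big(\sum_{l\ne i}\mathbf 1[W_l>W_i]\big)$. Since $g$ has degree $2d$, its expansion consists of terms that each involve at most $D$ scores. By Lemma 4 and (2), $\Pr(I=i)$ is entire in $v$ and bounded by a constant times $e^{\Lambda\|y\|}$. The same holds for $\Pr(I'=i)$ and for the comparison probabilities in the last step. So if $\phi(v)$ is the law of the returned arm, then $\phi(v/(3\Lambda))$ is a selector.

Call $\max_l v_l-v_i$ the gap of arm $i$. Given $j=0$, the expected gap of $I$ is at most $2M$. The event $j\ne0$ has probability at most $1/N$ and is independent of $I'$, whose expected gap is at most $2NM$. The last comparison loses at most $2M$ in expectation. The returned arm thus has expected gap at most $6M$. Hence $\Gamma\le18\Lambda M$, which is the claim because $D\ge\lceil\sqrt N\rceil$.

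**Lower bound.** Let $\psi$ be a selector with $G:=G_1(\psi)<\infty$. By Theorem 2, $G>0$. Put
$$\Delta=100G,\qquad n=\lceil\ln N\rceil+n_0,\qquad b=\frac1{2e^2n\Delta},$$
where $n_0$ is a large absolute integer.

*Step 1: two distributions that agree at low frequencies.* Consider Lagrange extrapolation to $\Delta$ from the $n+1$ Chebyshev extreme points of $[-n^2\Delta,0]$. Its weights alternate in sign, so their absolute values sum to $\mathsf T_n(1+2/n^2)\le\cosh2<3.8$.

Let $\sigma_0$ be the unit mass at $\Delta$ minus these weighted point masses. It annihilates polynomials of degree at most $n$ and has total variation at most $4.8$.

Fix a real Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_b(t)=b\chi(bt)$. Taylor's formula and Fact 2 give
$$\|\sigma_0*\chi_b\|_1\le4.8\,\|\chi\|_1\frac{(2bn^2\Delta)^{n+1}}{(n+1)!}\le4.8\,\|\chi\|_1e^{-n}\le\frac1{100N}.$$

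The Fourier transform of $\sigma:=\sigma_0-\sigma_0*\chi_b$ vanishes on $[-b,b]$. In particular, $\sigma$ has total mass zero. Its Jordan decomposition is $\sigma=A(\mathsf Q_1-\mathsf Q_0)$, with probability measures $\mathsf Q_0,\mathsf Q_1$ and $1\le A\le2.5$. Thus
$$\mathsf Q_1(\{\Delta\})\ge0.4,\qquad \mathsf Q_0((0,\infty))\le\frac1{100N}.$$

*Step 2: a polynomial for OR.* For $z\in\{0,1\}^{N-1}$, draw $v_i\sim\mathsf Q_{z_i}$ independently for $i<N$, and set $v_N=\Delta/2$. Define $P(z):=\mathbb E[1-\psi_N(v)]\in[0,1]$.

If $v_i\le0$ for all $i<N$, then $1-\psi_N(v)\le2G/\Delta=0.02$. If some $v_i=\Delta$, then $\psi_N(v)\le0.02$. Hence $P(0)\le0.03$ and $P(e_i)\ge0.39$. By Fact 4, the multilinear form of $P$ has a nonzero coefficient on a set $S$ of size at least $d_0:=\lceil\sqrt{N-1}/2\rceil$.

*Step 3: a frequency with many large coordinates.* That coefficient is the integral of $-\psi_N$ against a product measure with the factor $\sigma/A$ in each coordinate of $S$. The Fourier transform of this measure vanishes on the open symmetric set
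$$\Omega=\{\xi:|\xi_i|<b\text{ for some }i\in S\}.$$

Suppose $K\subset\Omega$. By Fact 1, $\psi_N$ then equals its convolution with a Schwartz function whose transform is supported in $\Omega$. The integral would be zero, a contradiction. So some $\xi\in K$ has $|\xi_i|\ge b$ for all $i\in S$.

Let $y_i=\operatorname{sign}\xi_i$ on $d_0$ of these coordinates, and $y_i=0$ elsewhere. Then
$$bd_0\le\langle\xi,y\rangle\le\|y\|=\sqrt{f(d_0)}\le\sqrt{f(\lceil\sqrt N\rceil)} .$$
Since $G=1/(200e^2nb)$, the lower bound follows. ∎

#### Proof of Proposition 2

TSCSF-B pulls the available arms with the largest $Q_i/\eta+\theta_i$, where $Q_i(t)=(tk_i-h_i(t))^+$ and $\theta_i\in[0,1]$. Let $d(t)$ be its vector of pull indicators. Then $Q_i(t+1)^2\le(Q_i(t)+k_i-d_i(t))^2$, and $\langle Q,d\rangle$ is within $\eta m$ of its maximum. Comparing with a stationary rule of rate $x\ge k$ gives, uniformly in $u$,
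$$\mathbb E|Q(T)|_2^2\le(N+2\eta m)T=o(T^2).$$

Put $Y_i=(h_i(T)/T-k_i)/(\mu s)$. Then $\mathbb EY_i^-\to0$ and $\mathbb E|\sum_iY_i-1|\to0$. So $Y_i$ is within $o(1)$ in $L^1$ of its truncation to $[0,1]$.

At $u=\frac12\mathbf 1$, some arm has $\mathbb EY_i\le\frac12$. Raise its mean by $\Delta=1/(8\sqrt T)$. The divergence between the laws of the two histories is at most $4T\Delta^2=1/16$. Pinsker's inequality gives $\mathbb EY_i\le\frac34+o(1)$ in the new instance. The regret there equals $\mu s\Delta(1-\mathbb EY_i)$, which proves the claim. ∎

### A.3 Proof of Lemmas

#### Proof of Lemma 1

**(i)** By the symmetry $z\mapsto1-z$, assume $\theta:=\alpha/(n+2)\le\frac12$. Put $z=\theta e^{\mathrm it}$ and
$$w=\frac{4\theta\sin^2(t/2)}{(1-\theta)^2}\in[0,8].$$
Then $|1-z|^2=(1-\theta)^2(1+w)$ and $|\operatorname{Im}z|\le\frac12\sqrt{(1-\theta)w}$.

We have $\binom nS\ge\theta(1-\theta)\binom{n+2}\alpha$. The standard Stirling bound gives $\binom{n+2}\alpha\theta^\alpha(1-\theta)^\beta\ge(8\alpha)^{-1/2}$. So the integral in (i) is at most
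$$\frac{\sqrt{8\alpha}}{\pi}\int_{-\pi}^{\pi}\Big[e^{b|\operatorname{Im}z|}(1+w)^{-(1-\gamma)\beta/2}\Big](1+w)^{-\gamma\beta/2}\,dt .$$

Suppose $w\le\gamma$. Use $\ln(1+w)\ge(1-\gamma)w$ and $\beta\ge n(1-\theta)$. With $h=\sqrt{(1-\theta)w}$, the logarithm of the bracket is at most
$$\frac{bh}2-\frac{(1-\gamma)^2nh^2}2\le\frac{b^2}{8(1-\gamma)^2n}.$$
If $w>\gamma$, that logarithm is at most $b/2-\gamma n/16\le0$.

Finally, $\ln(1+w)\ge w/4$ and $\beta w\ge4\alpha t^2/\pi^2$. The last factor therefore integrates to at most $\pi\sqrt{2\pi/(\gamma\alpha)}$. The resulting constant is $4\sqrt{\pi/\gamma}\le8/\sqrt\gamma$.

**(ii)** The integrals over the two possible contours differ by the integral over $|z|=3$, which has modulus at most $e^{3b}2^{-n-1}$. Up to this error, we may use the contour around zero for every $S$.

If $g(z)=\sum_j g_jz^j$, the residue at zero gives $\sum_{j\le S}g_j\binom{n-j}{S-j}/\binom nS$. Its expectation is $\sum_{j\le n}g_ju^j$. Cauchy's estimate $|g_j|\le e^{3b}3^{-j}$ bounds the remaining tail by $e^{3b}3^{-n}/2$. The total error is at most $e^{3b}2^{-n}\le e^{-n/2}$. ∎

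#### Proof of Lemma 2

Let $\xi\in K$. For every $y$,
$$\min_{a\in\mathcal B}\Big(2\langle\xi,y\rangle-\sum_ia_iy_i^2\Big)\le2\|y\|-\|y\|^2\le1.$$
The expression is concave in $y$ and linear in $a$, and $\mathcal B$ is compact and convex. By the minimax theorem, some $a\in\mathcal B$ has $\sum_i\xi_i^2/a_i\le1$, with $0/0=0$.

Replace $a$ by the interior point $(1-\gamma)a+\gamma x$. We can then choose $b_i>|\xi_i|$ with $\sum_ib_i^2/a_i\le(1-\gamma)^{-2}$.

Finitely many of the open boxes $\prod_i(-b_i,b_i)$ cover $K$. Take real, even, smooth functions $\chi_l$, supported in these boxes and summing to one near $K$. Let $g^l$ be the convolution of $\psi$ with the inverse transform of $\chi_l$. Fact 1 gives both $\sum_lg^l=\psi$ and the growth bound.

Finally, take $\lambda_1=\dots=\lambda_J=\lambda$ and $\lambda_0=1-J\lambda$. For small $\lambda$, the point $a^0=(x-\lambda\sum_{l\ge1}a^l)/\lambda_0$ is interior. ∎

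#### Proof of Lemma 3

The probability of a history is a product of availability probabilities, action probabilities, and factors $u_i$ or $1-u_i$. Hence $a_j(u)$ is a polynomial.

Substitute $u_i=\frac12(1+\sin2z_i)$, and let $y=\operatorname{Im}z$. Then
$$|u_i|+|1-u_i|=\cosh2y_i\le e^{2y_i^2}.$$
Take absolute values in the sum over histories, use $h_j(T)/T\le1$, and sum out the rounds from last to first. This gives
$$|a_j|\le\big(\mathbb Ee^{2W}\big)^T,\qquad W:=\max_{A\subseteq Z,\,|A|\le m}\sum_{i\in A}y_i^2 .$$
We have $\mathbb EW=\|y\|^2$ and $W\le\|y\|^2/x_{\min}$, where $x_{\min}=\min_ix_i>0$. Using $e^{2W}\le1+2We^{2W}$,
$$|a_j|\le\exp\big(2T\|y\|^2e^{2\|y\|^2/x_{\min}}\big).$$

Let $Y=\sqrt{L/(2T)}$. When $\|y\|=Y$, the definition of $q$ gives $|q_j|\le e^H$, where
$$H:=L+Le^{L/(Tx_{\min})}+\ln(1+1/\mu).$$
When $y=0$, fairness gives $|q_j|\le1$.

As a trigonometric polynomial in $z$, $q_j$ is bounded on strips. Apply the three-lines theorem on the complex line through $\operatorname{Re}z$ in the direction $y$. It gives $|q_j|\le e^{H\|y\|/Y}$ for $\|y\|\le Y$.

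Set $\bar\omega=H/Y$. The claims follow because $2L\le H\le CL$ for $T\ge L$, and $H/(2L)\to1$ in the stated limit. ∎

#### Proof of Lemma 4

Let $j=\lceil\ln N\rceil+1$. Take $\zeta_i=2jU_i$, where $U_i$ has density proportional to $(\sin t/t)^{2j}$. Since $\sin t/t\ge1-t^2/6$, the normalizing integral is at least $c/\sqrt j$. So $\Pr(|U_i|>t)\le Ct^{1-2j}$, and
$$\mathbb E\max_i|U_i|\le e+CNe^{2-2j}\le C,$$
with absolute constants. This bounds $M$.

The density $\varphi$ of $\zeta_i$ is entire, and $|\varphi(t+\mathrm iy)|\le C_je^{|y|}(1+|t|)^{-2j}$. The second claim now follows from
$$\mathbb EH(v+\zeta/b)=\int H(t)\prod_{i\in S}b\,\varphi(b(t_i-v_i))\,dt_i .\qquad∎$$
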